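\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Strongly Convergent Explicit Splitting Algorithm for Variational
Inequalities with Unbounded Operators in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study variational inequalities in a Hilbert space for a sum of
point-to-set maximal monotone operators over a set given by a convex
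inequality. Bello Cruz and D\'iaz Mill\'an proved weak convergence of the
averages of an explicit splitting method, for everywhere defined operators and
under two boundedness hypotheses. We give an explicit splitting method whose
iterates converge in norm to the solution nearest to the starting point. It
uses one arbitrary value of one operator per iteration. Both boundedness
hypotheses are removed, and full domains are replaced by Rockafellar's
interiority condition. The distance to the feasible set is tested only
$O(\log k)$ times in $k$ iterations. No test is needed if the nearest solution
has a Lagrange multiplier or a local H\"older error bound holds. With a
multiplier, averages of the iterates also attain the rate $k^{-1/2}$, up to an
arbitrarily slowly growing factor.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. The projection onto a nonempty
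closed convex set $D$ is written $P_D$, and its normal cone operator is written
$N_D$. We are given maximal monotone operators
$T_1,\dots,T_m:\HH\rightrightarrows\HH$ and a continuous convex function
$c:\HH\to\RR$, and we put
\[
T:=T_1+\dots+T_m,\qquad C:=\{x\in\HH: c(x)\le0\},\qquad c^+:=\max\{c,0\}.
\]
The problem is to
\begin{equation}\label{problem}
\text{find } x\in C \text{ and } u\in T(x) \text{ such that }
\la u,y-x\ra\ge0\quad\text{for all } y\in C,
\end{equation}
and $S_*$ is the set of all such $x$. Our standing assumption is the classical
condition of Rockafellar \cite{Rock70} for the maximality of $T+N_C$:
\begin{equation}\tag{R}\label{R}
C\cap\inte\dom T_1\cap\dots\cap\inte\dom T_m\ne\emptyset .
\end{equation}
For everywhere defined operators it says only that $C\neq\emptyset$. In
particular, $C$ may have empty interior.

We are interested in explicit splitting methods. These evaluate the operators
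$T_i$ separately, accept whichever element of $T_i(x)$ is supplied, and compute
neither resolvents nor $P_C$. Building on the relaxed projections of
\cite{Fuku,BI12} and on the incremental subgradient method \cite{NB}, Bello
Cruz and D\'iaz Mill\'an \cite{BD} proposed such a method for the case
$\dom T_i=\HH$. Before each pass through the operators, an inner loop runs
until the distance to $C$ is below a given tolerance. Their main result,
\cite[Theorem 3.6]{BD}, states that weighted averages of the iterates converge
weakly to a solution, if one exists, under two hypotheses:
\begin{itemize}
\item[(H1)] $\partial c$ is bounded on bounded sets;
\item[(H2)] the stepsizes satisfy $\sum\alpha_k=\infty$ and
$\sum(\eta_k\alpha_k)^2<\infty$, where $\eta_k\ge1$ bounds the norms of the
operator values met in pass $k$.
\end{itemize}
The second is a condition on the generated sequence, and it is verified in
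\cite{BD} through boundedness properties of the $T_i$. In infinite dimensions,
even an everywhere defined maximal monotone operator can be unbounded on a
ball.

The closest later work known to us is the following. Behling et al.\
\cite{BBILS} accelerate relaxed projections by circumcenters, for a continuous
operator on $\RR^n$; in the merely monotone case they keep an inner loop and
use a Slater point. D\'iaz Mill\'an \cite{DM} extends the strongly convergent
method of \cite{BI09} to one point-to-set operator. He requires a known Slater
point, a bound of type (H1), and an oracle that approximately maximizes
$\la v,x-y\ra$ over $y\in C$, $v\in T(y)$. As noted in \cite{DM}, this oracle
may be as expensive as $P_C$, and the variant that uses a plain forward step is
a heuristic. Strong convergence with forward steps goes back to the iterative
regularization of Bruck \cite{Bruck} and of Bakushinskii and Polyak \cite{BP};
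see also \cite{Nev}. To our knowledge, results of that kind rely on
boundedness, growth or continuity conditions. Tikhonov regularization is
combined with exterior penalties in \cite{QSP}, in continuous time, and in
\cite{MS}, with resolvents and Lipschitz operators.

We propose an explicit splitting algorithm and prove the following under
\eqref{R}, with no hypothesis like (H1) or (H2).
\begin{enumerate}
\item If $S_*\ne\emptyset$, the iterates themselves converge strongly to
$P_{S_*}(x^0)$. Otherwise they are unbounded. No constraint qualification on
$c$ is needed, and the distance test of \cite{BD} is made only $O(\log k)$
times in $k$ iterations (Theorem \ref{main}).
\item The test can be omitted if $P_{S_*}(x^0)$ has a Lagrange multiplier, or
if $c$ satisfies a H\"older error bound near this point. One fixed choice of
parameters serves all these problems, so no Slater point, multiplier or
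exponent has to be known (Theorem \ref{notest}).
\item With a multiplier, the parameters can be chosen so that, in addition,
averages of the iterates have gap and infeasibility of order $k^{-1/2}$, up to
an arbitrarily slowly growing factor (Theorem \ref{rate}). Recall that
$k^{-1/2}$ is the classical worst-case order for nonsmooth problems with
bounded operators \cite{NY}.
\end{enumerate}
When an iterate lies outside $\dom T_i$, the algorithm asks for a vector
separating it from $\dom T_i$. This never happens in the setting of \cite{BD}.

Iterative regularization, penalization and incremental passes are taken from
the works cited above. Normalized steps are a standard remedy for
non-Lipschitz objectives; see \cite{Grimmer}. Lemma \ref{interior} is a form of
a classical estimate for operators whose domain has interior points
\cite{Brezis}, and moving the comparison point towards an interior point is
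familiar from methods with separation oracles \cite{NOR}. The difficulty
specific to splitting is that normalizing the steps of each $T_i$ separately
changes the weights of the operators in the sum, and hence the problem. We
therefore give each operator the same total stepsize in each pass, and let it
spend this amount in steps of bounded length. The main estimate, Proposition
\ref{cycle}, controls both the error of a pass and the length of its path. It
shows that the additional steps are a vanishing fraction of all steps.

Section \ref{prelim} collects facts on monotone operators and on a regularized
problem. Section \ref{alg} states the algorithm, which is analyzed in
Subsection \ref{conv}. Section \ref{remarks} discusses the hypotheses through
examples.

\section{Preliminary Results}\label{prelim}

We begin with three classical facts.

\begin{lemma}\label{facts}
Let $A,B:\HH\rightrightarrows\HH$ be maximal monotone.
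\begin{itemize}
\item[\bf(a)] If $\inte\dom A\neq\emptyset$, then this set is convex and dense
in $\dom A$, and $A$ is bounded on a neighborhood of each of its points.
\item[\bf(b)] If $\dom B\cap\inte\dom A\ne\emptyset$, then $A+B$ is maximal
monotone.
\item[\bf(c)] The set $A^{-1}(0)$ is closed and convex. For $\varepsilon>0$ and
$x^0\in\HH$, the operator $A+\varepsilon(\cdot-x^0)$ has exactly one zero.
\end{itemize}
\end{lemma}
\begin{proof}
See \cite{Rock69} for (a), \cite{Rock70} for (b), and \cite[Chapter 23]{BC} for
(c).
\end{proof}

By \eqref{R}, the operators $T$, $T+N_C$ and $T+\lambda\partial c^+$
$(\lambda>0)$ are maximal monotone, and $S_*=(T+N_C)^{-1}(0)$ is closed and
convex. If $z\notin\dom T_i$, then by (a) and the separation theorem there is a
unit vector $e$ with $\la e,x-z\ra\le0$ for all $x\in\dom T_i$. We call $e$ a
\emph{separating vector} at $z$.

Fix $x^0\in\HH$ and a point $w$ of the set in \eqref{R}. By (a), there are
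$r\in(0,1]$ and $M\geq1$ such that the closed ball $B[w,r]$ lies in every
$\dom T_i$, and all values of $T_1,\dots,T_m$ and $\partial c^+$ on it have
norm at most $M$. The quantities $w,r,M$ occur only in the analysis. The letter
$K$ denotes positive constants that may change from line to line. They depend
on the problem and on $x^0,w,r,M$, but not on the parameters or the iteration
counters.

\begin{definition}
A triple $(z,h,d)\in\HH\times[0,\infty)\times\HH$ is \emph{admissible} for a
monotone operator $A$ if
\begin{equation}\label{adm}
\la d,z-x\ra\ge h\la v,z-x\ra\qquad\text{for all } x\in\dom A,\ v\in A(x).
\end{equation}
\end{definition}

Thus $(z,h,hu)$ is admissible if $u\in A(z)$, and $(z,0,\beta e)$ is admissible
if $e$ is a separating vector at $z$ and $\beta>0$.

\begin{lemma}\label{interior}
Suppose that $B[w,r]\subset\dom A$ and that the values of $A$ on this ball have
norm at most $M_A$. Then every admissible triple satisfies
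\[
\la d,z-w\ra\ge r\|d\|-hM_A(\|z-w\|+1).
\]
\end{lemma}
\begin{proof}
Use \eqref{adm} with $x=w+rd/\|d\|$, or with $x=w$ if $d=0$.
\end{proof}

For $\lambda\ge1$ and $\varepsilon\in(0,1]$, let $p=p(\lambda,\varepsilon)$ be
the zero of $T+\lambda\partial c^++\varepsilon(\cdot-x^0)$. Choose
$v_0\in\lambda\partial c^+(p)$ and $v_i\in T_i(p)$, $1\le i\le m$, with
\begin{equation}\label{zero}
v_0+v_1+\dots+v_m=-\varepsilon(p-x^0).
\end{equation}
Put $R:=1+\|p-w\|$ and $F:=-v_0\in T(p)+\varepsilon(p-x^0)$. Note that
$\|p-x^0\|\le KR$. The subgradient inequality for $v_0$ reads
\begin{equation}\label{vi}
\la F,p-x\ra\le\lambda\big(c^+(x)-c^+(p)\big)\qquad\text{for all }x\in\HH.
\end{equation}

\begin{lemma}\label{bounds}
With this notation:
\begin{itemize}
\item[\bf(a)] $\sum_{i=0}^m\|v_i\|+\varepsilon R^2+\lambda c^+(p)\le KR$. In
particular, $\varepsilon R\le K$.
\item[\bf(b)] If $\lambda'\ge\lambda$ and $0<\varepsilon'\le\varepsilon$, then
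$t:=\|p(\lambda',\varepsilon')-p\|$ satisfies
\[
t^2\le K(R+t)\left[\Big(\frac{\varepsilon}{\varepsilon'}-1\Big)R
+\frac{\dist(p,C)}{\varepsilon'}\right].
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a): Lemma \ref{interior} gives $\la v_i,p-w\ra\ge r\|v_i\|-MR$ for $i\ge1$.
Also $\la p-x^0,p-w\ra\ge\|p-w\|^2-\|w-x^0\|R$. Hence \eqref{vi} with $x=w$
yields
\[
r\sum_{i=1}^m\|v_i\|+\varepsilon\|p-w\|^2+\lambda c^+(p)\le(mM+\|w-x^0\|)R .
\]
It remains to use $R^2\le2+2\|p-w\|^2$ and to bound $\|v_0\|$ by \eqref{zero}.

\medskip\noindent
(b): Let $p',F',R'$ correspond to $(\lambda',\varepsilon')$. By \eqref{vi}, we
have $\la F,p-p'\ra\le\lambda c^+(p')$ and
$\la F',p'-P_C(p)\ra\le-\lambda'c^+(p')$. Adding these, and using (a) and
$R'\le R+t$, we get
\[
\la F-F',p-p'\ra\le\la F',P_C(p)-p\ra\le K(R+t)\dist(p,C).
\]
Since $T$ is monotone, the left side is at least
\[
\varepsilon't^2+(\varepsilon-\varepsilon')\la p-x^0,p-p'\ra
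\ge\varepsilon't^2-K(\varepsilon-\varepsilon')Rt.\qedhere
\]
\end{proof}

When $S_*\ne\emptyset$, we write $x_*:=P_{S_*}(x^0)$ and let $u_*$ be any
element of $T(x_*)$ with $\la u_*,x-x_*\ra\ge0$ for all $x\in C$. Define the
concave function
\[
\Gamma_\lambda(x):=\la u_*,x_*-x\ra-\lambda c^+(x).
\]
It vanishes at $x_*$. Since $\la u_*,x_*-P_C(x)\ra\le0$, it satisfies
\begin{equation}\label{gammadist}
\Gamma_\lambda(x)\le\|u_*\|\dist(x,C).
\end{equation}
The next lemma adapts the usual arguments for Tikhonov regularization to the
penalized problem.

\begin{lemma}\label{path}
Let $1\le\lambda_n\to\infty$, $\varepsilon_n\in(0,1]$ and
$p^n:=p(\lambda_n,\varepsilon_n)$.
\begin{itemize}
\item[\bf(a)] If $(\varepsilon_n)$ is eventually constant, then $(p^n)$
converges strongly to a point of $C$.
\item[\bf(b)] If $\varepsilon_n\to0$, then the limit of every weakly convergent
subsequence of $(p^n)$ lies in $S_*$.
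\item[\bf(c)] If $\varepsilon_n\to0$, $S_*\ne\emptyset$ and
$\Gamma_{\lambda_n}(p^n)\le\theta_n\varepsilon_n(1+\|p^n-x_*\|)$ with
$\theta_n\to0$, then $p^n\to x_*$ strongly.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{bounds}(a), $c^+(p^n)\to0$ along every bounded subsequence. Since
$c^+$ is weakly lower semicontinuous, all weak subsequential limits lie in $C$.
Let $F^n$ be the vector $F$ associated with $p^n$.

\medskip\noindent
(a): Let $\varepsilon_n=\varepsilon$ for large $n$. Then $(p^n)$ is bounded, by
Lemma \ref{bounds}(a). Let $\bar p\in C$ be the zero of
$T+N_C+\varepsilon(\cdot-x^0)$, and take
$\bar F\in T(\bar p)+\varepsilon(\bar p-x^0)$ with $-\bar F\in N_C(\bar p)$.
Monotonicity and \eqref{vi} give
\[
\varepsilon\|p^n-\bar p\|^2\le\la F^n-\bar F,p^n-\bar p\ra
\le\la\bar F,\bar p-p^n\ra .
\]
The upper limit of the right side is nonpositive, because the weak cluster
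points of $(p^n)$ lie in $C$.

\medskip\noindent
(b): Let $\hat p$ be such a limit, and take $x\in C\cap\dom T$, $u\in T(x)$ and
$\nu\in N_C(x)$. Monotonicity and \eqref{vi} give
$\la u,p^n-x\ra\le-\varepsilon_n\la p^n-x^0,p^n-x\ra$. Hence
$\la u,\hat p-x\ra\le0$. Since $\hat p\in C$, we obtain
$\la u+\nu,\hat p-x\ra\le0$. By maximality, $0\in(T+N_C)(\hat p)$.

\medskip\noindent
(c): Monotonicity and \eqref{vi} with $x=x_*$ give
$\varepsilon_n\la p^n-x^0,p^n-x_*\ra\le\Gamma_{\lambda_n}(p^n)$. Therefore
\[
\|p^n-x_*\|^2\le\la x^0-x_*,p^n-x_*\ra+\theta_n(1+\|p^n-x_*\|).
\]
So $(p^n)$ is bounded. By (b) and the equality $x_*=P_{S_*}(x^0)$, the upper
limit of the right side is nonpositive.
\end{proof}

\section{An Anchored Explicit Splitting Algorithm}\label{alg}

The algorithm runs in stages $n=0,1,\dots$. Stage $n$ has a penalty parameter
$\lambda_n\ge1$ and a regularization parameter $\varepsilon_n\in(0,1]$, and it
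uses
\begin{equation}\label{param}
N_n:=4^n,\qquad\alpha_n:=2^{-n},\qquad\beta_n:=\alpha_n\lambda_n^2,\qquad
\gamma_n:=\alpha_n\varepsilon_n .
\end{equation}
Here $N_n$ is the number of iterations, $\alpha_n$ is the total stepsize of an
operator in one pass, and $\beta_n$ is the largest allowed length of a forward
step. The variable $\tau$ below is the part of $\alpha_n$ not yet spent by the
current operator.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Stage $n$.} Given $z^{n,0}$, put $A_0:=\lambda_n\partial c^+$ and
$A_i:=T_i$ for $1\le i\le m$. Set $i:=0$ and $\tau:=\alpha_n$. For
$k=0,\dots,N_n-1$ do the following.
\begin{enumerate}
\item If $z^{n,k}\in\dom A_i$, take any $u\in A_i(z^{n,k})$ and set
\[
h_k:=\min\{\tau,\beta_n/\|u\|\}\quad(h_k:=\tau\text{ if }u=0),\qquad d^k:=h_ku.
\]
Otherwise take any separating vector $e$ at $z^{n,k}$ and set $h_k:=0$,
$d^k:=\beta_ne$.
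\item Set $y^k:=z^{n,k}-d^k$ and replace $\tau$ by $\tau-h_k$.
\item If $\tau=0$ and $i=m$, set $z^{n,k+1}:=(y^k+\gamma_nx^0)/(1+\gamma_n)$.
Otherwise set $z^{n,k+1}:=y^k$.
\item If $\tau=0$, replace $i$ by $i+1$ modulo $m+1$, and set $\tau:=\alpha_n$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm B.}

\smallskip
{\bf Initialization Step.} Choose $x^0\in\HH$.

\smallskip
{\bf Iterative Step.} Given $x^n$, set $z^{n,0}:=x^n$ if
$\|x^n-x^0\|\le\lambda_n$, and $z^{n,0}:=x^0$ otherwise. Run {\bf Stage $n$}
and set $x^{n+1}:=z^{n,N_n}$.
\end{minipage}}\end{center}

The algorithm is well defined, since every stage has a prescribed number of
iterations. An iteration is called \emph{extra} if $\tau>0$ after its step 2.
We always have $\|d^k\|\le\beta_n$, with equality at extra iterations. A
\emph{cycle} is a block of consecutive iterations in which $A_0,\dots,A_m$ each
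spend the amount $\alpha_n$. It contains exactly $m+1$ iterations that are not
extra, and it ends with the move towards $x^0$ in step 3. A stage consists of a
number $J_n$ of cycles, possibly followed by an unfinished one.

We consider two ways of choosing the parameters. The first uses a function
$\psi:\HH\to[0,\infty)$ such that $\dist(\cdot,C)\le\psi$, and $\psi(y^j)\to0$
whenever $(y^j)$ converges strongly to a point of $C$. The choice
$\psi=\dist(\cdot,C)$ is always allowed and gives the test used in \cite{BD}.

\begin{itemize}
\item[] {\bf Rule 1.} Take $\lambda_n:=2^{n/5}$ and $\varepsilon_n:=1/\ell_n$,
where $\ell_0:=1$. If $\psi(x^{n+1})\le\varepsilon_n^2$, call stage $n$
\emph{successful} and set $\ell_{n+1}:=\ell_n+1$. Otherwise set
$\ell_{n+1}:=\ell_n$.
\item[] {\bf Rule 2.} Fix in advance sequences $\lambda_n\to\infty$ and
$\varepsilon_n\to0$ such that
\begin{equation}\label{compat}
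\alpha_n\lambda_n^4\le\varepsilon_n\qquad\text{for all large }n.
\end{equation}
\end{itemize}
Rule 1 also satisfies \eqref{compat}, because it gives
$\alpha_n\lambda_n^4=2^{-n/5}$ and $\varepsilon_n\ge1/(n+1)$. It makes one test
per stage, hence $O(\log k)$ tests in the first $k$ iterations.

\subsection{Convergence Analysis}\label{conv}

Put
\[
p^n:=p(\lambda_n,\varepsilon_n),\qquad R_n:=1+\|p^n-w\|,\qquad
\delta_n:=\sqrt{R_n/\lambda_n}.
\]
In the next two propositions we assume \eqref{compat} and $\delta_n\to0$; the
latter implies $\lambda_n\to\infty$. We work within one stage and drop the
index $n$. For large $n$, \eqref{param} and \eqref{compat} give
\begin{equation}\label{rel}
\beta^2\le\gamma,\qquad N\beta^2=\lambda^4,\qquad\beta\lambda\le1,\qquad
\beta\le\beta R\le\delta^2\le1 .
\end{equation}
We measure distances from the point
\[
q:=(1-s)p+sw,\qquad s:=2\beta/r .
\]
For large $n$ we have $s\le1$ and $\|q-p\|\le sR\le K\delta^2$.

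\begin{proposition}\label{cycle}
Assume \eqref{compat} and $\delta_n\to0$. There is a constant $K_1$ such that
the following holds for all large $n$. Consider an initial segment of a
finished or unfinished cycle. Let $z$ be its starting point, let $y$ be the
last point $y^k$ computed in it, and let $L$ be the sum of $\|d^k\|$ over it.
\begin{itemize}
\item[\bf(a)] $\|y-q\|\le\|z-q\|+3\delta$ and $\beta L\le\|z-q\|^2+3\delta^2$.
\item[\bf(b)] If the segment is a whole cycle and
$z^+:=(y+\gamma x^0)/(1+\gamma)$, then
\[
(1+\gamma)\|z^+-q\|^2+\beta L\le\|z-q\|^2+K_1\beta^2\delta^2 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Put $M_0:=\lambda M$ and $M_i:=M$ for $i\ge1$. With $v_i\in A_i(p)$ as in
\eqref{zero}, define
\[
f_i(x):=(1-s)\la v_i,x-p\ra-sM_i(\|x-w\|+1),\qquad b_i:=\|v_i\|+sM_i .
\]
The function $f_i$ is $b_i$-Lipschitz. Both $\|x-p\|$ and $\|x-w\|+1$ are at
most $\|x-q\|+R$, so
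\begin{equation}\label{fbound}
|f_i(x)|\le b_i(\|x-q\|+R).
\end{equation}
By Lemma \ref{bounds}(a) and \eqref{rel},
\[
a:=\alpha\sum_{i=0}^mb_i\le K\alpha(R+\beta\lambda)\le K\alpha R
=K\beta\delta^2/\lambda .
\]
Hence $a\le\beta\delta\le\beta$ for large $n$.

Suppose that iteration $k$ uses $A_i$. The triple $(z^k,h_k,d^k)$ is admissible
for $A_i$. So \eqref{adm} at $(p,v_i)$ and Lemma \ref{interior} give
\[
\la d^k,z^k-q\ra=(1-s)\la d^k,z^k-p\ra+s\la d^k,z^k-w\ra
\ge2\beta\|d^k\|+h_kf_i(z^k).
\]
Since $\|d^k\|^2\le\beta\|d^k\|$, it follows that
\[
\|y^k-q\|^2\le\|z^k-q\|^2-3\beta\|d^k\|-2h_kf_i(z^k).
\]
Let $t_i\in[0,\alpha]$ be the sum of the $h_k$ over the iterations of the
segment that use $A_i$. Every $z^k$ in the segment satisfies $\|z^k-y\|\le L$,
so $f_i(z^k)\ge f_i(y)-b_iL$. Summing over the segment and using
$2aL\le2\beta L$, we obtain
\begin{equation}\label{key}
\|y-q\|^2+\beta L\le\|z-q\|^2-2\sum_{i=0}^mt_if_i(y).
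\end{equation}

\noindent
(a): By \eqref{fbound}, the right side of \eqref{key} is at most
$\|z-q\|^2+2\beta(\|y-q\|+R)$. Thus, by \eqref{rel},
\[
(\|y-q\|-\beta)^2+\beta L\le\|z-q\|^2+\beta^2+2\beta R\le\|z-q\|^2+3\delta^2 .
\]
Both claims follow, since $\beta\le\delta$.

\medskip\noindent
(b): Now $t_i=\alpha$ for every $i$. Put $f:=\sum_if_i$ and $D:=\|z^+-q\|$.
From $y-z^+=\gamma(z^+-x^0)$ we get
\[
\|y-q\|^2=D^2+2\gamma\la z^+-x^0,z^+-q\ra+\|y-z^+\|^2 .
\]
The function $\alpha f$ is $a$-Lipschitz. Using this and then \eqref{zero}, we
have
\begin{align*}
-2\alpha f(y)&\le-2\alpha f(z^+)+a^2+\|y-z^+\|^2\\
&\le2\gamma(1-s)\la p-x^0,z^+-p\ra+K\alpha s\lambda(D+R)+a^2+\|y-z^+\|^2 .
\end{align*}
Substitution in \eqref{key} gives
\begin{equation}\label{theta}
D^2+2\gamma\Theta+\beta L\le\|z-q\|^2+a^2+K\alpha s\lambda(D+R),
\end{equation}
where $\Theta:=\la z^+-x^0,z^+-q\ra-(1-s)\la p-x^0,z^+-p\ra$. Since
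$(1-s)(z^+-p)=(z^+-q)-s(z^+-w)$ and $q-p=s(w-p)$,
\[
\Theta=D^2+s\la w-p,z^+-q\ra+s\la p-x^0,z^+-w\ra\ge D^2-KsR(D+R).
\]
Lemma \ref{bounds}(a) gives $\gamma R\le K\alpha\le K\alpha\lambda$. Moreover,
$\alpha s\lambda=2\beta^2/(r\lambda)$. Hence \eqref{theta} becomes
\[
(1+2\gamma)D^2+\beta L\le\|z-q\|^2+a^2+K\beta^2(D+R)/\lambda .
\]
Finally, $a^2\le\beta^2\delta^2$, $R/\lambda=\delta^2$, and
\[
K\beta^2D/\lambda\le\beta^2D^2+K^2\beta^2/\lambda^2
\le\gamma D^2+K^2\beta^2\delta^2 .\qedhere
\]
\end{proof}

We deduce that few iterations are extra, and that each stage ends near the
solution of its regularized problem.

\begin{proposition}\label{track}
Assume \eqref{compat} and $\delta_n\to0$. For all large $n$:
\begin{itemize}
\item[\bf(a)] stage $n$ has at most $K\delta_n^2N_n$ extra iterations, and
$J_n\ge N_n/(2m+2)$;
\item[\bf(b)] $\|z^{n,k}-p^n\|\le\|z^{n,0}-p^n\|+K\delta_n$ for
$0\le k\le N_n$;
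\item[\bf(c)] $\|x^{n+1}-p^n\|\le K\delta_n$.
\end{itemize}
\end{proposition}
\begin{proof}
For $0\le j\le J$, let $D_j$ be the distance from $q$ to the iterate reached
after $j$ cycles. The choice of $z^{n,0}$ gives
$D_0\le\lambda+\|x^0-w\|+R\le K\lambda$. Proposition \ref{cycle}(b), the
inequality $\beta^2\le\gamma$ and induction yield
\begin{equation}\label{contract}
D_j^2\le(1+\gamma)^{-j}D_0^2+K_1\delta^2 .
\end{equation}

\noindent
(a): Let $E$ be the number of extra iterations. Sum Proposition \ref{cycle}(b)
over the $J\le N$ cycles. If there is an unfinished cycle, add the second
inequality of Proposition \ref{cycle}(a) for it. The distances telescope, and
\[
E\beta^2\le\beta\sum_{k=0}^{N-1}\|d^k\|\le D_0^2+K_1N\beta^2\delta^2+3\delta^2 .
\]
Dividing by $N\beta^2=\lambda^4$ gives
$E/N\le K(\lambda^{-2}+\delta^2)\le K\delta^2$. Since $N\le E+(m+1)J+m$, the
bound on $J$ follows for large $n$.

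\medskip\noindent
(b): Each iterate is either one of the points that define $D_0,\dots,D_J$, or
the point $y$ of a segment starting at one of them. By \eqref{contract} and
Proposition \ref{cycle}(a), its distance to $q$ is at most $D_0+K\delta$. Now
use $\|q-p\|\le K\delta$.

\medskip\noindent
(c): By (a) and \eqref{rel},
$(1+\gamma)^J\ge J\beta^2\ge\lambda^4/(2m+2)$. So \eqref{contract} gives
$D_J^2\le K\lambda^{-2}+K_1\delta^2\le K\delta^2$. By Proposition
\ref{cycle}(a), $\|x^{n+1}-q\|\le D_J+3\delta$, and the claim follows.
\end{proof}

We say that \emph{the iterates converge strongly} to $\bar x$ if
$\max_{0\le k\le N_n}\|z^{n,k}-\bar x\|\to0$. This covers every point at which
an operator is evaluated, and it implies $x^n\to\bar x$.

\begin{proposition}\label{transfer}
Under either rule, if $p^n\to\bar x$ strongly, then the iterates converge
strongly to $\bar x$, and the proportion of extra iterations tends to zero. If
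also $\bar x\in\inte\dom T_i$ for all $i$, then only finitely many iterations
are extra.
\end{proposition}
\begin{proof}
The sequence $(R_n)$ is bounded, so $\delta_n\to0$ and Proposition \ref{track}
applies. By its item (c), $x^n\to\bar x$. Hence $z^{n,0}=x^n$ for large $n$,
and items (b) and (a) give the first two claims. In the last case,
$\partial c^+$ and all $T_i$ are bounded by some $\bar M$ near $\bar x$. For
large $n$, every iterate of stage $n$ lies in all the domains, and every
selected $u$ satisfies $\alpha_n\|u\|\le\alpha_n\lambda_n\bar M\le\beta_n$.
Thus $h_k=\tau$ at every iteration.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{R}, and run {\bf Algorithm B} with Rule 1 and arbitrary
selections.
\begin{itemize}
\item[\bf(a)] If $S_*\neq\emptyset$, the iterates converge strongly to
$x_*=P_{S_*}(x^0)$.
\item[\bf(b)] If $S_*=\emptyset$, then $\|x^n\|\to\infty$.
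\end{itemize}
\end{theorem}
\begin{proof}
Since $\varepsilon_n\ge1/(n+1)$, Lemma \ref{bounds}(a) gives $R_n\le K(n+1)$.
Hence $\delta_n^2\le K(n+1)2^{-n/5}$, and Proposition \ref{track}(c) yields
\begin{equation}\label{close}
\|x^{n+1}-p^n\|=o(\varepsilon_n^2).
\end{equation}
Suppose that only finitely many stages are successful. Then $(\varepsilon_n)$
is eventually constant. By Lemma \ref{path}(a) and \eqref{close}, $(x^n)$
converges strongly to a point of $C$. So $\psi(x^{n+1})\to0$ and all late
stages are successful, a contradiction. Therefore the set $\mathcal S$ of
successful stages is infinite, and $\varepsilon_n\to0$.

If $S_*=\emptyset$, then $(p^n)$ has no bounded subsequence, by Lemma
\ref{path}(b). Together with \eqref{close}, this proves (b).

Let $S_*\ne\emptyset$. For large $n\in\mathcal S$, the test and \eqref{close}
give $\dist(p^n,C)\le2\varepsilon_n^2$. By \eqref{gammadist} and Lemma
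\ref{path}(c), applied to this subsequence,
\begin{equation}\label{subseq}
p^n\to x_*\qquad(n\to\infty,\ n\in\mathcal S).
\end{equation}
In particular, $(R_n)_{n\in\mathcal S}$ is bounded. Now let $j$ be any large
index, and let $n=n(j)$ be the last successful stage with $n<j$. Then
$n(j)\to\infty$, $\lambda_j\ge\lambda_n$ and $\ell_j=\ell_n+1$. Consequently,
\[
\frac{\varepsilon_n}{\varepsilon_j}-1=\varepsilon_n,\qquad
\frac{\dist(p^n,C)}{\varepsilon_j}\le4\varepsilon_n .
\]
By Lemma \ref{bounds}(b), $t_j:=\|p^j-p^{n(j)}\|$ satisfies
$t_j^2\le K\varepsilon_{n(j)}(1+t_j)$, so $t_j\to0$. In view of
\eqref{subseq}, the whole sequence $(p^j)$ converges strongly to $x_*$.
Proposition \ref{transfer} now gives (a).
\end{proof}

Next we remove the test. For $S_*\neq\emptyset$, define
\[
\omega(\lambda):=\sup\{\Gamma_\lambda(x):\|x-x_*\|\le1\}\ge0 .
\]
We say that $x_*$ \emph{has a multiplier} if $u_*$ can be chosen so that
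$-u_*\in\mu\,\partial c^+(x_*)$ for some $\mu\ge0$, and we then make this
choice. This property follows from the Karush--Kuhn--Tucker conditions
$-u_*\in\mu\,\partial c(x_*)$, $\mu c(x_*)=0$. In particular, it holds whenever
a Slater point exists.

\begin{theorem}\label{notest}
Assume \eqref{R} and $S_*\ne\emptyset$. Then $\omega(\lambda)\to0$ as
$\lambda\to\infty$. Under Rule 2, the iterates of {\bf Algorithm B} converge
strongly to $x_*$ provided that
\begin{equation}\label{Q}
\omega(\lambda_n)=o(\varepsilon_n).
\end{equation}
Condition \eqref{Q} holds in each of the following cases:
\begin{itemize}
\item[\bf(a)] $x_*$ has a multiplier, and the sequences in Rule 2 are
arbitrary;
\item[\bf(b)] $\dist(x,C)\le\kappa\,c^+(x)^\rho$ near $x_*$ for some
$\kappa,\rho>0$, and $\lambda_n=2^{n/5}$, $\varepsilon_n=1/(n+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Observe first that
\begin{equation}\label{small}
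\|x-x_*\|\le1\ \text{ and }\ \Gamma_\lambda(x)>0\quad\Longrightarrow\quad
c^+(x)\le\|u_*\|/\lambda .
\end{equation}
The function $\omega$ is nonincreasing. If its limit exceeded some $\eta>0$,
there would be points $y^j\in B[x_*,1]$ with $\Gamma_j(y^j)>\eta$ for
$j=1,2,\dots$. By \eqref{small}, a weak cluster point $y$ of this sequence lies
in $C$. It also satisfies $\la u_*,x_*-y\ra\ge\eta$, which contradicts the
choice of $u_*$. So $\omega(\lambda)\to0$.

Since $\Gamma_\lambda$ is concave and vanishes at $x_*$,
\begin{equation}\label{concave}
t\,\Gamma_\lambda(x)\le\Gamma_\lambda(x_*+t(x-x_*))\qquad(0<t\le1).
\end{equation}
Hence $\Gamma_\lambda(x)\le\omega(\lambda)(1+\|x-x_*\|)$ for all $x$. Under
\eqref{Q}, Lemma \ref{path}(c) gives $p^n\to x_*$, and Proposition
\ref{transfer} applies.

In case (a), the subgradient inequality gives
\begin{equation}\label{mult}
\la u_*,x_*-x\ra\le\mu c^+(x)\qquad\text{for all }x\in\HH,
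\end{equation}
so $\omega(\lambda)=0$ for $\lambda\ge\mu$. In case (b), let the error bound
hold on $B[x_*,t]$, with $0<t\le1$. By \eqref{gammadist} and \eqref{small}, we
have $\Gamma_\lambda\le\kappa\|u_*\|^{1+\rho}\lambda^{-\rho}$ on this ball.
Then \eqref{concave} gives
$\omega(\lambda_n)=O(2^{-\rho n/5})=o(\varepsilon_n)$.
\end{proof}

We finish with a rate. For $0\le i\le m$, let $I_i$ be the set of iterations
that use $A_i$ in the $J_n$ finished cycles of stage $n$. When $J_n\geq1$, put
\[
\bar x^n_i:=\frac1{J_n\alpha_n}\sum_{k\in I_i}h_kz^{n,k}.
\]
This is a convex combination of iterates that lie in $\dom A_i$.

\begin{theorem}\label{rate}
Assume \eqref{R}, that $S_*\neq\emptyset$, and that $x_*$ has a multiplier.
Under Rule 2, each sequence $(\bar x_i^n)$ converges strongly to $x_*$, and for
all large $n$:
\begin{itemize}
\item[\bf(a)] $\|\bar x_i^n-\bar x_0^n\|\le K\varepsilon_n$ for all $i$, and
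$c^+(\bar x^n_0)\le K\varepsilon_n/\lambda_n$;
\item[\bf(b)] for all $x\in C\cap\dom T$ and $u_i\in T_i(x)$,
\[
\sum_{i=1}^m\la u_i,\bar x_i^n-x\ra\le K\varepsilon_n(1+\|x-x^0\|^2).
\]
\end{itemize}
In particular, let $\lambda_n\to\infty$ as slowly as desired, with
$\alpha_n\lambda_n^4\to0$, and take
$\varepsilon_n=\min\{1,\alpha_n\lambda_n^4\}$. Then
$\varepsilon_n=O(\lambda_n^4/\sqrt{k_n})$, where $k_n=(4^{n+1}-1)/3$ is the
total number of evaluations in stages $0,\dots,n$.
\end{theorem}
\begin{proof}
Convergence follows from Theorem \ref{notest}. Its proof shows that
$p^n\to x_*$, so Proposition \ref{track}(a) gives $J\ge N/(2m+2)$ for large
$n$. We again drop the index $n$.

Within one cycle, the weighted means of the points used by $A_i$ and by $A_0$
differ by at most the length $L$ of that cycle. These lengths add up to at most
$N\beta$. Hence $\|\bar x_i-\bar x_0\|\le N\beta/J\le K\varepsilon$, because
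$\beta\le\alpha\lambda^4\le\varepsilon$.

Take $x$ and $u_i$ as in (b). If $k\in I_i$ with $i\ge1$, then
$\la d^k,z^k-x\ra\ge h_k\la u_i,z^k-x\ra$ by \eqref{adm}. If $k\in I_0$, then
$\la d^k,z^k-x\ra\ge h_k\lambda c^+(z^k)$. Moreover,
\[
\|y^k-x\|^2\le\|z^k-x\|^2-2\la d^k,z^k-x\ra+\beta^2 .
\]
By convexity, each move towards $x^0$ increases the squared distance to $x$ by
at most $\gamma\|x^0-x\|^2$. Summing over the finished cycles and using the
convexity of $c^+$, we get
\[
2J\alpha\Big[\sum_{i=1}^m\la u_i,\bar x_i-x\ra+\lambda c^+(\bar x_0)\Big]
\le\|z^{n,0}-x\|^2+\lambda^4+J\gamma\|x^0-x\|^2 .
\]
Here $1/(2J\alpha)\le(m+1)\alpha$, $\alpha\le\alpha\lambda^4\le\varepsilon$ and
$z^{n,0}\to x_*$. Therefore
\begin{equation}\label{gap}
\sum_{i=1}^m\la u_i,\bar x_i-x\ra+\lambda c^+(\bar x_0)
\le K\varepsilon(1+\|x-x^0\|^2),
\end{equation}
which proves (b). Finally, take $x=x_*$ and $u_i\in T_i(x_*)$ with
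$\sum_iu_i=u_*$. By \eqref{mult} and the first part of (a), the sum in
\eqref{gap} is at least $-\mu c^+(\bar x_0)-K\varepsilon$. Hence
$(\lambda-\mu)c^+(\bar x_0)\le K\varepsilon$, which completes (a).
\end{proof}

\section{Final Remarks}\label{remarks}

Every problem treated in \cite[Theorem 3.6]{BD} is covered by Theorem
\ref{main}, with the same kinds of information about $T_i$ and $C$. In that
setting, Proposition \ref{transfer} shows that the bound on the step length is
eventually inactive. From then on, a cycle consists of one subgradient step for
$\lambda_nc^+$, one forward step for each $T_i$, and one convex combination
with $x^0$. Our results concern this new method; we do not claim strong
convergence for the algorithm of \cite{BD}.

The bound in Theorem \ref{rate}(b) does not depend on the size of the $u_i$.
Combined with item (a), it gives, for $u=\sum_iu_i$,
\[
\la u,\bar x_0^n-x\ra\le K\varepsilon_n\Big(1+\|x-x^0\|^2+\sum_{i=1}^m\|u_i\|\Big).
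\]
If the $T_i$ are bounded on bounded sets, this is an estimate of the usual
restricted gap function at the single point $\bar x_0^n$. These rates concern
gap and feasibility, and no rate is asserted for $\|x^n-x_*\|$.

The first example shows that the removed hypotheses are real restrictions.

\begin{example}
In $\HH=\ell_2$, with unit vectors $e_j$, let
$f(x)=\sum_{j\ge1}x_j^{2j}$ and $c(x)=\sum_{j\ge1}x_{2j}^{2j}$. These functions
are convex, finite and lower semicontinuous, hence continuous. Their gradients
at $e_j$ and $e_{2j}$, respectively, have norm $2j$. Thus (H1) fails, and
$\partial f$ is unbounded on the unit ball. There is no Slater point. There is
no H\"older error bound at the origin either: for $0<t<1$ we have
$c(te_{2j})\to0$, while $\dist(te_{2j},C)=t$. Theorem \ref{main} nevertheless
applies to $T_1=\partial f$ together with any maximal monotone operators
$T_2,\dots,T_m$ whose domains contain a neighborhood of the origin.
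\end{example}

The second example contains the setting of \cite{DM}.

\begin{example}
Let $A$ be maximal monotone, and suppose that $C\subset\dom A$ and
$\inte C\neq\emptyset$. To solve the variational inequality for $A$ and $C$,
apply {\bf Algorithm B} with $m=1$, $T_1=A+N_C$ and the zero function as
constraint. At $z\in C$, select any $u\in A(z)$. At $z\notin C$, use the
separating vector $g/\|g\|$ with $g\in\partial c(z)$. Condition \eqref{R}
holds, and $\mu=0$ is a multiplier. If solutions exist, then under Rule 2 the
iterates converge strongly to the one nearest to $x^0$. Moreover, for large $n$
we have $\bar x_1^n\in C$ and
\[
\la u,\bar x_1^n-x\ra\le K\varepsilon_n(1+\|x-x^0\|^2)
\qquad\text{for all }x\in C,\ u\in A(x).
\]
So the conclusion of \cite[Theorem 4.5]{DM} is reached without the maximization
oracle, the bound on $\partial c$, or the knowledge of a Slater point.
\end{example}

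By the \L ojasiewicz inequality, Theorem \ref{notest}(b) covers every
semialgebraic convex $c$ on a finite-dimensional space. For arbitrary $c$, the
relation $\omega(\lambda)\to0$ shows that Rule 2 works whenever
$(\varepsilon_n)$ decreases slowly enough. How slowly depends on the problem,
and this is why Rule 1 has a test. The last example shows that \eqref{Q} cannot
be weakened to $\omega(\lambda_n)=O(\varepsilon_n)$.

\begin{example}
Take $\HH=\RR^2$, $m=1$, $T(\xi_1,\xi_2)=(-\xi_2,\xi_1)$,
$c(\xi_1,\xi_2)=\xi_2^2$ and $x^0=(1,0)$. Then $S_*=C=\RR\times\{0\}$,
$x_*=x^0$, $u_*=(0,1)$ and $\omega(\lambda)=1/(4\lambda)$. Solving \eqref{zero}
gives
\[
p(\lambda,\varepsilon)=\frac{(\sigma,-\varepsilon)}{1+\sigma},\qquad
\sigma:=\varepsilon(2\lambda+\varepsilon).
\]
These points are bounded, so $\|x^{n+1}-p^n\|\to0$ under Rule 2, by Proposition
\ref{track}. Hence $x^n\to x_*$ if and only if
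$\lambda_n\varepsilon_n\to\infty$, which is exactly \eqref{Q}. If
$\lambda_n\varepsilon_n$ eventually alternates between $1$ and $2$, then
$(x^n)$ does not converge.
\end{example}

\end{document}
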